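\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\B}{\mathbb{B}}
\newcommand{\rd}[1]{\rho(#1)}
\newcommand{\F}{\mathcal{F}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\begin{document}
\title{Incoherent forks and elimination\\of variables in Boolean networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a signed graph guarantees that the elimination of a non-autoregulated variable preserves the minimal trap spaces of every Boolean network whose interaction graph it contains.
The only obstruction is an incoherent feed-forward loop that can be driven by a negative cycle, in a sense that we make precise.
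This replaces the sufficient ``mediator'' condition of Tonello and Paulev\'e with a necessary and sufficient one.
The criterion remains exact, and testable in polynomial time, for the simultaneous elimination of any set of variables with no edges among them.
When signs are disregarded, it is exact for every acyclic set of variables.
For acyclic sets in signed graphs we give a sufficient condition, show that the criterion is no longer exact, and prove that deciding the guarantee is coNP-hard.
We derive consequences for phenotype control.
\end{abstract}

\section{Introduction}

A Boolean network describes a system of interacting components by assigning a logical rule to each of them.
Large networks are commonly simplified before analysis, by choosing a component that does not regulate itself and substituting its rule into the rules of its targets \citep{naldi2011,veliz2011}.
Fixed points survive this operation, but other long-term behaviours may not.
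For instance, the reduction can create new trap spaces, as well as attractors outside the minimal trap spaces \citep{pastva2024}.
Here we ask which interaction graphs guarantee that the minimal trap spaces are unaffected.

Minimal trap spaces do not depend on an update scheme, each of them contains an attractor, and they are the attractors of the most permissive dynamics \citep{klarner2015,pauleve2020}.
\citet{tonello2024} proved that they are preserved when the eliminated component is a \emph{mediator}, that is, when it shares no regulator with its targets.
We are not aware of a later improvement of this condition.
It excludes every feed-forward loop through the eliminated component, whatever its signs and its position in the network.

We show that a feed-forward loop matters only if it is incoherent and a negative cycle can drive it.
We call such a configuration a \emph{live fork} (Definition~\ref{def:fork}).
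Our main result states that minimal trap spaces are preserved, for all networks whose interaction graph is contained in a signed graph $G$, if and only if $G$ has no live fork (Theorem~\ref{thm:main}).
It applies to one non-autoregulated component (Corollary~\ref{cor:one}) and, more generally, to any set of components with no edges among them.
In these cases it gives the weakest sufficient condition on the interaction graph that is stable under removal of edges.
The mediator condition has this stability too, and it is what allows an application to phenotype control (Theorem~\ref{thm:control}).

The ingredients of a live fork have a history.
A rule that becomes constant only after substitution is a static hazard in the language of switching circuits \citep{eichelberger1965}, where reconvergent paths of opposite parity are a well-known cause of hazards.
Feed-forward and feedback loops also underlie the regulatory conflicts studied by \citet{naldi2023}, and negative cycles are necessary for sustained oscillations \citep{richard2010}.
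The difficulty lies in their interaction: the eliminated components can feed back into the loops they belong to, and a negative cycle upstream of such a loop need not be able to drive it (Example~\ref{ex:dead}).
We handle this feedback with a parity game on prime implicants.

We also consider arbitrary acyclic sets of eliminated components.
For these we prove a sufficient condition, and show that live forks are again the only obstruction when signs are disregarded (Theorem~\ref{thm:acyclic}).
With signs, other obstructions appear (Example~\ref{ex:three}) and the problem becomes coNP-hard (Theorem~\ref{thm:hard}).
Section~\ref{sec:defs} sets up the notation, Section~\ref{sec:mts} contains the preservation results, Section~\ref{sec:control} treats control, and Section~\ref{sec:counter} gives the negative results.

\section{Definitions and background}\label{sec:defs}

Let $\B=\{0,1\}$ and let $V$ be a finite set of \emph{components}.
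A Boolean network is a map $f\colon\B^V\to\B^V$.
Its \emph{interaction graph} $G(f)$ has a positive (negative) edge from $j$ to $i$ if, at some state, raising $x_j$ from $0$ to $1$ raises (lowers) $f_i$.
We then call $j$ a \emph{regulator} of $i$.
Edges of both signs can join the same pair of components.
In examples, $\to$ is a positive edge, $\dashv$ is a negative edge, and conjunction is written as a product.

For a signed directed graph $G$ on $V$, let $\F(G)$ be the set of networks $f$ such that $G(f)$ is a subgraph of $G$.
We call $G$ \emph{unsigned} if each of its edges is present with both signs, so that $\F(G)$ puts no constraint on signs.

Paths and cycles are directed and do not repeat vertices.
A loop is a cycle, and a single vertex is a positive path.
The sign of a walk is the product of the signs of its edges.
A negative closed walk contains a negative cycle.
Hence, in a strongly connected graph without negative cycles, all walks with the same start and the same end have the same sign.

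\subsection{Trap spaces and implicants}

A \emph{subspace} is an element $T$ of $\{0,1,\star\}^V$, viewed as the set of states $x$ with $x_v=T_v$ whenever $T_v\neq\star$.
Such components $v$ are \emph{fixed} in $T$, and the others are \emph{free}.
We write $T_I$ for the projection of $T$ on $I\subseteq V$.
The subspace $T$ is a \emph{trap space} if $f(T)\subseteq T$, and minimality refers to inclusion of sets of states.

A \emph{literal} on $v$ is a pair $\lambda=(v,a)$ with $a\in\B$.
It is satisfied by the states with $x_v=a$, and its \emph{opposite} is $\bar\lambda=(v,1-a)$.
For a set $\Lambda$ of literals, $\bar\Lambda$ is the set of their opposites.
The set $\Lambda$ is \emph{consistent} if $\Lambda\cap\bar\Lambda=\emptyset$, in which case it defines a subspace.
An \emph{implicant} of $(v,a)$ is a consistent set on whose subspace $f_v$ is identically $a$.
It is \emph{prime} if no proper subset is an implicant of $(v,a)$.
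We have $f_v(x)=a$ if and only if $x$ satisfies some prime implicant of $(v,a)$.

We use three elementary facts, the first of which is the basis of the method of \citet{klarner2015}.
\begin{itemize}
\item[(I1)] A consistent set defines a trap space if and only if it contains a prime implicant of each of its literals.
\item[(I2)] If $(w,b)$ belongs to a prime implicant of $(v,a)$, then $G(f)$ has an edge from $w$ to $v$ of sign $(-1)^{a+b}$.
\item[(I3)] Given an implicant of $\lambda$ and an implicant of $\bar\lambda$, some literal of the first has its opposite in the second.
\end{itemize}
For (I2), primality gives a state $x$ that satisfies the other literals of the implicant and has $f_v(x)\neq a$; changing $x_w$ to $b$ changes $f_v$ to $a$.
Fact (I3) holds because the two subspaces are disjoint.

Call a network \emph{trap-free} if its only trap space is the full state space.
The next lemma is a form of the classical link between negative cycles and absence of fixed points \citep{aracena2008,richard2010}.

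\begin{lemma}\label{lem:negative}
If $g$ is trap-free, then no $g_v$ is constant, and every component is reachable from a negative cycle of $G(g)$.
\end{lemma}
\begin{proof}
If $g_v$ is identically $a$, then $\{(v,a)\}$ defines a trap space.
Suppose now that a strongly connected component $D$ of $G(g)$ has no incoming edge and no negative cycle.
Fix $w\in D$, and for $v\in D$ let $(-1)^{a_v}$, with $a_v\in\B$, be the sign of the walks from $v$ to $w$.
Each edge from $v'$ to $v$ in $D$ has sign $(-1)^{a_{v'}+a_v}$.
Since $g_v$ is not constant, $(v,a_v)$ has a prime implicant, and by (I2) it is contained in $\{(v',a_{v'})\mid v'\in D\}$.
By (I1) this set defines a trap space, a contradiction.
\end{proof}

\subsection{Reduction: elimination of sets of components}

A set $U\subsetneq V$ is \emph{acyclic} if it induces no cycle in $G$, and \emph{independent} if it induces no edge, loops included.
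A single component without a loop forms an independent set.
From now on $U$ is acyclic, $W=V\setminus U$ and $f\in\F(G)$.

Evaluating the components of $U$ in topological order, we find for each $x\in\B^W$ a unique \emph{representative state} $\sigma(x)\in\B^V$ such that
\[
\sigma(x)_W=x,\qquad \sigma(x)_u=f_u(\sigma(x))\quad\text{for all }u\in U.
\]
The \emph{reduction} of $f$ is the network $\rd{f}$ on $W$ given by $\rd{f}_v=f_v\circ\sigma$.
It is the result of eliminating the components of $U$ one after the other, in the sense of \citet{naldi2011} and \citet{veliz2011}.

\begin{lemma}\label{lem:rep}
Let $Y$ be a subspace and $x\in Y_W$.
Suppose that, for each $u\in U$ fixed in $Y$, either $\sigma(x)_u=Y_u$ or $f_u$ is identically $Y_u$ on $Y$.
Then $\sigma(x)\in Y$.
\end{lemma}
\begin{proof}
Otherwise, take the first $u\in U$ in topological order that is fixed in $Y$ and has $\sigma(x)_u\neq Y_u$.
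On the regulators of $u$, the state $\sigma(x)$ agrees with a state of $Y$.
Thus $\sigma(x)_u=f_u(\sigma(x))=Y_u$, a contradiction.
\end{proof}

\section{Consequences of reduction on minimal trap spaces}\label{sec:mts}

\subsection{Safe sets and live forks}

Following \citet{tonello2024}, the minimal trap spaces of $f$ are \emph{strictly preserved} if every minimal trap space of $\rd{f}$ equals $T_W$ for some minimal trap space $T$ of $f$.
Their basic observations on this notion carry over from one component to acyclic sets.

\begin{proposition}\label{prop:basic}
\leavevmode
\begin{itemize}
\item[(i)] If $T$ is a trap space of $f$, then $\sigma(T_W)\subseteq T$ and $T_W$ is a trap space of $\rd{f}$.
\item[(ii)] If a minimal trap space of $\rd{f}$ is the projection of a trap space of $f$, then it is the projection of a minimal one.
\item[(iii)] Under strict preservation, $T\mapsto T_W$ is a bijection between the minimal trap spaces of $f$ and those of $\rd{f}$.
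\end{itemize}
\end{proposition}
\begin{proof}
(i) For $x\in T_W$, Lemma~\ref{lem:rep} gives $\sigma(x)\in T$, so $\rd{f}(x)=f(\sigma(x))_W\in T_W$.

(ii) If $T_W$ is minimal, then by (i) every trap space inside $T$ projects onto $T_W$.

(iii) Let $T$ be minimal and let $T'\subseteq T_W$ be a minimal trap space of $\rd{f}$.
Any minimal trap space of $f$ that projects onto $T'$ meets $T$, because both contain $\sigma(T')$, and therefore equals $T$.
Strict preservation provides one, so $T_W=T'$, and $T$ is the only minimal trap space with this projection.
Surjectivity holds by definition.
\end{proof}

\begin{definition}
The set $U$ is \emph{safe} in $G$ if its elimination strictly preserves the minimal trap spaces of every $f\in\F(G)$.
\end{definition}

\begin{definition}\label{def:fork}
A \emph{fork} of $(G,U)$ is a triple $K=(Q_1,Q_2,R)$ of paths of $G$ such that:
\begin{itemize}
\item $Q_1$ and $Q_2$ go from a component $j$, the \emph{root}, to a component $k\neq j$, and have opposite signs;
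\item their inner vertices belong to $U$, they share no inner vertex, and at least one of them has an inner vertex;
\item $R$ goes from $k$ to a component $i\in W$, has all its other vertices in $U$, and meets $Q_1\cup Q_2$ only in $k$.
\end{itemize}
Let $G_K$ be obtained from $G$ by deleting the vertices of $R$ and, at each inner vertex of $Q_1$ or $Q_2$, all incoming edges except the one on that path.
The fork is \emph{live} if its root is reachable from a negative cycle in $G_K$.
\end{definition}

If $U$ is independent, then $j,k\in W$, the path $R$ is the single vertex $k=i$, and $Q_1,Q_2$ have length at most two.

\begin{proposition}\label{prop:necessary}
If $U$ is acyclic and $(G,U)$ has a live fork, then $U$ is not safe.
More precisely, there are $f\in\F(G)$ and $i\in W$ such that $\rd{f}_i$ is constant and $i$ is free in every trap space of $f$.
\end{proposition}
\begin{proof}
Take a negative cycle $\gamma$ of $G_K$ from which the root $j$ is reachable, and a shortest path $L$ from $\gamma$ to $j$ in $G_K$.
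Let $H$ be the union of $\gamma$, $L$, $Q_1-k$ and $Q_2-k$.
Every vertex of $H$ is reachable from $\gamma$ in $H$ and, by the definition of $G_K$, has exactly one incoming edge in $H$.

Associate to an edge leaving $w$ the function $x_w$ if the edge is positive, and $\bar x_w=1-x_w$ if it is negative.
For $v$ in $H$ or in $R-k$, let $f_v$ be the function of the edge that enters $v$ in $H$ or $R$.
Let $f_k$ be the conjunction of the functions of the last edges of $Q_1$ and $Q_2$.
These two edges leave different vertices of $H$.
Set all remaining functions to $0$.
Then $f\in\F(G)$.

The inner vertices of $Q_1$ and $Q_2$ are in $U$ and the two paths have opposite signs.
At a representative state, the two factors of $f_k$ therefore equal $x_j$ and $\bar x_j$.
So $f_k\circ\sigma=0$ and, following $R$, we find that $\rd{f}_i$ is constant.
In particular, $i$ is fixed in all minimal trap spaces of $\rd{f}$.

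Let $T$ be a trap space of $f$.
If a vertex of $H$ is fixed in $T$, so is its predecessor in $H$.
Going backwards, all vertices of $\gamma$ are fixed, which is impossible since $\gamma$ is negative.
Thus all vertices of $H$ are free in $T$.
It follows that $k$ is free, and then so are all vertices of $R$.
\end{proof}

For the converse, we first describe what a failure of preservation looks like.

\begin{lemma}\label{lem:failure}
Let $T'$ be a minimal trap space of $\rd{f}$ that is not the projection of a minimal trap space of $f$.
Let $Y$ be the smallest subspace containing $\sigma(T')$, and $X$ its set of free components.
Let $g$ be the network on $X$ obtained by substituting the fixed values of $Y$ into the functions $f_v$, $v\in X$.
Then:
\begin{itemize}
\item[(i)] $g$ is trap-free, and $G(g)$ is a subgraph of $G$.
\item[(ii)] There are a component $k\notin X$, a value $e\in\B$ and a consistent set $m$ of at least two literals on $X$, such that no state of $\sigma(T')$ satisfies $m$ and, for each $(v,a)\in m$, $G$ has an edge from $v$ to $k$ of sign $(-1)^{a+e}$.
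\item[(iii)] There is a path $R$ in $G-X$ from this component $k$ to a component of $W$, with all its other vertices in $U$.
If $U$ is independent, then $k\in W$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Substituting constants creates no edges.
Take a trap space of $g$ and let $Y'\subseteq Y$ be the corresponding subspace of $\B^V$.
For $x\in Y'_W\subseteq T'$, Lemma~\ref{lem:rep} gives $\sigma(x)\in Y'$.
Hence $\rd{f}_v(x)=Y'_v$ for all $v\in W\cap X$ fixed in $Y'$.
The same holds for $v\in W\setminus X$, since $T'$ is a trap space.
So $Y'_W$ is a trap space of $\rd{f}$, and $Y'_W=T'$ by minimality.
Then $\sigma(T')\subseteq Y'$, which forces $Y'=Y$.

(ii), (iii) Define a subspace $Z$ with $Z_W=T'$ by treating the components $u\in U$ in topological order.
Set $Z_u=a$ if $f_u$ equals $a$ for all values of its regulators allowed by $Z$, and $Z_u=\star$ if there is no such $a$.
Thus $u\in U$ is free in $Z$ exactly when $f_u$ is not constant on $Z$.
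By Lemma~\ref{lem:rep}, $Y\subseteq Z$.
Note also that
\begin{equation}\label{eq:fixed}
f_v=Y_v\ \text{ on }\sigma(T'),\quad\text{for every }v\notin X.
\end{equation}

By Proposition~\ref{prop:basic}(ii), $Z$ is not a trap space.
Together with \eqref{eq:fixed}, this gives $i\in W\setminus X$ such that $f_i$ is not constant on $Z$.
Suppose that $v\notin X$ and that $f_v$ is constant on $Y$ but not on $Z$.
Then some regulator $u$ of $v$ is fixed in $Y$ and free in $Z$.
Since $Y_W=Z_W$, we have $u\in U\setminus X$, and $f_u$ is not constant on $Z$.
Start from $i$ and repeat this step.
As $U$ is acyclic, we trace backwards a path $R$ as in (iii), and stop at a component $k\notin X$ such that $f_k$ is not constant on $Y$.
If $U$ is independent, the functions $f_u$ with $u\in U$ depend only on $W$, so $Y=Z$ and $k=i$.

Set $e=1-Y_k$, and let $m$ be a minimal consistent set of literals on $X$ that forces $f_k=e$ within $Y$.
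By \eqref{eq:fixed}, no state of $\sigma(T')$ satisfies $m$.
Each single literal on $X$ is satisfied by some state of $\sigma(T')$, so $|m|\geq2$.
The edges are given by the argument for (I2).
\end{proof}

\subsection{Elimination of independent sets}

\begin{theorem}\label{thm:main}
Let $G$ be a signed graph and $U$ an independent set.
Then $U$ is safe in $G$ if and only if $(G,U)$ has no live fork.
This condition can be tested in polynomial time.
\end{theorem}
\begin{proof}
There are $O(|V|^4)$ forks.
To test one, compute the strongly connected components of $G_K$ from which the root is reachable.
Such a component has no negative cycle exactly when its vertices admit labels $a_v\in\B$ such that each of its edges, from $w$ to $v$, has sign $(-1)^{a_w+a_v}$.
This is checked by a graph search.

Necessity of the condition is Proposition~\ref{prop:necessary}.
For sufficiency, suppose that no fork is live and that preservation fails for some $f\in\F(G)$.
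Take $T',X,g,k,e,m$ as in Lemma~\ref{lem:failure}, so that $k\in W$.
All implicants below refer to $g$.
We use the sets $\Omega(\Pi)$ of Lemma~\ref{lem:game}, which is stated and proved next.
Since $g$ is trap-free, (I1) gives $\Omega(\emptyset)=\emptyset$.

\medskip\noindent\emph{Step 1: finding a fork.}
To each $\ell\in m$ we associate a set $\Pi_\ell$, and a set $m_\ell$ of literals on $W\cap X$, such that
\begin{equation}\label{eq:compatible}
m_\ell\cup\Omega(\Pi_\ell)\ \text{ is consistent.}
\end{equation}
If $\ell$ is on a component of $W$, take $\Pi_\ell=\emptyset$ and $m_\ell=\{\ell\}$.
If $\ell=(u,a)$ with $u\in U$, take $\Pi_\ell=\{\bar\ell\}$.
The set $\Omega(\Pi_\ell)$ is nonempty and consistent, and contains a prime implicant of each of its literals other than $\bar\ell$.
As $g$ is trap-free, it is not an implicant of $\bar\ell$.
So some state satisfies $\Omega(\Pi_\ell)$ and has $g_u=a$.
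Let $m_\ell$ be a prime implicant of $\ell$ satisfied by that state.
Its literals are on $W$, because $U$ is independent.

If the union of the sets $m_\ell$ were consistent, some $x\in T'$ would satisfy it, and $\sigma(x)$ would satisfy $m$.
Hence there are distinct $\ell,\ell'\in m$ and a literal $\lambda=(j,c)$ with
\[
\lambda\in m_\ell,\qquad\bar\lambda\in m_{\ell'}.
\]
If $\ell=(u,a)$ with $u\in U$, let $Q_1$ consist of the edge from $j$ to $u$ of sign $(-1)^{c+a}$ given by (I2), and the edge from $u$ to $k$ of sign $(-1)^{a+e}$.
Otherwise $\ell=\lambda$, and we let $Q_1$ be the edge from $j$ to $k$ of sign $(-1)^{c+e}$.
In both cases $Q_1$ has sign $(-1)^{c+e}$.
In the same way, $\ell'$ and $\bar\lambda$ give a path $Q_2$ of the opposite sign.
Since $m$ is consistent, $\ell$ and $\ell'$ are on different components.
Also $j\in X$ and $k\notin X$.
So $K=(Q_1,Q_2,k)$ is a fork, and by assumption it is not live.

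\medskip\noindent\emph{Step 2: the components upstream of the root.}
Let $B$ be the set of inner vertices of $Q_1$ and $Q_2$.
Obtain $D$ from $G(g)$ by deleting the edges that enter $B$, except those of $Q_1$ and $Q_2$.
Let $A$ be the set of components from which $j$ is reachable in $D$.
Since $D$ is a subgraph of $G_K$, the induced graph $D[A]$ has no negative cycle.

Let $A_0$ be the set of components of $A$ that are not reachable from $j$ in $D$.
It is disjoint from $B$, so its elements have the same incoming edges in $D$ and in $G(g)$, and all these edges start in $A_0$.
If $A_0$ were nonempty, Lemma~\ref{lem:negative} would give a negative cycle in $D[A_0]$.
Thus $D[A]$ is strongly connected.

We can therefore choose values $a_v\in\B$ for $v\in A$, with $a_j=c$, such that each edge from $w$ to $v$ in $D[A]$ has sign $(-1)^{a_w+a_v}$.
The set $\Lambda=\{(v,a_v)\mid v\in A\}$ is consistent and contains $\lambda$.
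For $v\in A\setminus B$, all edges of $G(g)$ entering $v$ are in $D[A]$.
By (I2), all prime implicants of $(v,a_v)$ are then contained in $\Lambda$.

If $Q_1$ has an inner vertex in $A$, the sign of its first edge shows that the literal of $\Lambda$ on that vertex is $\ell$.
Likewise, if $Q_2$ has an inner vertex in $A$, the literal of $\Lambda$ on it is $\overline{\ell'}$.
So Lemma~\ref{lem:game}(ii) applies with $\Pi=\Pi_{\ell'}$ and $\Pi'=\Pi_\ell$, and gives
\[
\lambda\in\Omega(\Pi_{\ell'})\quad\text{or}\quad\bar\lambda\in\Omega(\Pi_\ell).
\]
Both alternatives contradict \eqref{eq:compatible}.
\end{proof}

Informally, the next lemma selects a trap space for each way of holding one component constant.
Several may be available, and the point is to make the selections compatible with each other.

\begin{lemma}\label{lem:game}
Let $g$ be a network on $X$ with no constant function.
To each set $\Pi$ of at most one literal one can associate a consistent set $\Omega(\Pi)\supseteq\Pi$, so that the following hold.
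\begin{itemize}
\item[(i)] $\Omega(\Pi)$ contains a prime implicant of each literal of $\Omega(\Pi)\setminus\Pi$.
\item[(ii)] Let $\Pi,\Pi'$ be sets of at most one literal, with no component in common, and let $B$ be the set of their components.
Let $\Lambda$ be a consistent set.
Suppose that the literals of $\Lambda$ on $B$ belong to $\Pi\cup\overline{\Pi'}$, and that all prime implicants of the other literals of $\Lambda$ are contained in $\Lambda$.
Then each $\lambda\in\Lambda$ satisfies $\lambda\in\Omega(\Pi)$ or $\bar\lambda\in\Omega(\Pi')$.
\end{itemize}
\end{lemma}
\begin{proof}
We use positional determinacy of parity games \citep{emerson1991,zielonka1998}.
In such a game, two players move a token on a finite graph without dead ends, in which each position has an owner and an integer priority.
The first player wins if the least priority seen infinitely often is even, and the second player wins otherwise.
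The theorem states that the positions split into two regions, one for each player, and that each player has a strategy, depending only on the current position, that wins from all positions of their region.
Plays that start in the region and follow the strategy remain in the region.

Number the components $1,\dots,|X|$, and define a game $\Gamma(\Pi)$ between Prover and Refuter.
At a literal, Prover names one of its prime implicants.
Refuter then picks a literal of that implicant, and the play continues from there.
Moves always exist, because no function is constant.
The play stops at a literal of $\Pi$, where Prover wins, or of $\bar\Pi$, where Refuter wins.
In an infinite play, let $v$ be the least component visited infinitely often.
Refuter wins if $(v,0)$ is visited infinitely often, and Prover wins otherwise.

This is a parity game with Prover as first player.
Indeed, give $(v,a)$ priority $2v-1+a$, give priority $2|X|+2$ to Refuter's positions, which are the pairs formed by a literal and one of its prime implicants, and turn the stopping positions into loops of priority $0$ or $1$.
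Let $\Omega(\Pi)$ be the set of literals from which Prover wins.
It contains $\Pi$ and avoids $\bar\Pi$.
The implicants named by Prover's winning strategy prove (i).

Suppose that $\Omega(\Pi)$ contains two opposite literals.
Neither is a stopping position.
By (I3), the implicants named by Prover at these literals contain a further pair of opposite literals of $\Omega(\Pi)$.
Repeating, we obtain two infinite plays, both won by Prover, that are opposite at every step.
They have the same least component $v$ visited infinitely often, and one of them visits $(v,0)$ infinitely often.
This contradiction shows that $\Omega(\Pi)$ is consistent.

For (ii), consider the game $\Gamma_\Lambda$ on the literals of $\Lambda$, with the same moves and the same rule for infinite plays.
It stops at $\Pi$ with a win for Prover, and at $\overline{\Pi'}$ with a win for Refuter.
By hypothesis, plays stay in $\Lambda$ and stop exactly when they reach a component of $B$.
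If Prover wins $\Gamma_\Lambda$ from $\lambda$, the winning strategy never reaches $\overline{\Pi'}$ and also wins $\Gamma(\Pi)$.
Then $\lambda\in\Omega(\Pi)$.

Otherwise Refuter has a positional strategy $\tau$ that wins $\Gamma_\Lambda$ from $\lambda$.
For $\mu\in\Lambda$ not on $B$, let $N_\mu\subseteq\Lambda$ be the set of answers of $\tau$ to the prime implicants of $\mu$.
The set $\overline{N_\mu}$ is consistent, and a state that satisfies it satisfies no prime implicant of $\mu$.
So $\overline{N_\mu}$ is an implicant of $\bar\mu$.
In $\Gamma(\Pi')$, let Prover name at $\bar\mu$ a prime implicant contained in $\overline{N_\mu}$.

Take a play from $\bar\lambda$ that follows this strategy.
The opposite literals form a play of $\Gamma_\Lambda$ that follows $\tau$, and is thus won by Refuter.
If the latter play stops, it stops at $\overline{\Pi'}$, so the former stops at $\Pi'$.
If it is infinite, and $v$ is the least component visited infinitely often, then $(v,0)\in\Lambda$.
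The former play stays in $\bar\Lambda$, so it never visits $(v,0)$.
Prover wins in both cases, and $\bar\lambda\in\Omega(\Pi')$.
\end{proof}

For a single component, the criterion takes the following form.

\begin{corollary}\label{cor:one}
Let $n$ be a component without a loop in $G$.
Then $\{n\}$ is not safe if and only if there are distinct components $i,j\neq n$, and edges from $j$ to $n$, from $n$ to $i$ and from $j$ to $i$ whose signs have product $-1$, such that at least one of the following holds:
\begin{itemize}
\item[(a)] the chosen edge from $j$ to $n$ lies on a negative cycle of $G-i$;
\item[(b)] $j$ is reachable from a negative cycle in $G-\{i,n\}$.
\end{itemize}
\end{corollary}
\begin{proof}
These triples of edges are the forks of $(G,\{n\})$, and each of (a) and (b) makes the fork live.
Conversely, take a negative cycle of $G_K$ and a shortest path from it to $j$.
In $G_K$, the component $n$ is entered only by the chosen edge from $j$.
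If the cycle contains $n$, then (a) holds.
If not, the path avoids $n$ too, and (b) holds.
\end{proof}

A mediator belongs to no fork, so the corollary contains the preservation theorem of \citet{tonello2024}.
It also allows any number of coherent feed-forward loops through $n$, and any incoherent ones whose root is not downstream of a negative cycle.
Even a root downstream of a negative cycle can be harmless.

\begin{example}\label{ex:dead}
Take $n=4$ and the graph with edges
\[
1\dashv1,\quad 1\to4,\quad 4\to2,\quad 2\to4,\quad 4\to3,\quad 2\dashv3.
\]
The only fork is formed by $2\to4\to3$ and $2\dashv3$.
Its root is reachable from the negative loop, but only through the edge $1\to4$, which is absent from $G_K$.
So $\{4\}$ is safe.
Adding the edge $1\to2$ makes the fork live.
The graph then admits $f=(\bar x_1,x_1,\bar x_2x_4,x_2)$, which is trap-free, while $\rd{f}=(\bar x_1,x_1,0)$ has the minimal trap space ${\star}{\star}0$.
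\end{example}

\subsection{Elimination of acyclic sets}

\begin{theorem}\label{thm:acyclic}
Let $U$ be acyclic in $G$.
\begin{itemize}
\item[(i)] If no fork $(Q_1,Q_2,R)$ has its root reachable from a negative cycle in $G-R$, then $U$ is safe.
\item[(ii)] If $G$ is unsigned, the following are equivalent: $U$ is safe; no fork is live; no fork $(Q_1,Q_2,R)$ has its root reachable from a cycle in $G-R$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Suppose that preservation fails, and take $X,g,k,R$ as in Lemma~\ref{lem:failure}.
Lemma~\ref{lem:paths} below gives paths $Q_1,Q_2$ ending in $k$, with all their other vertices in $X$.
Since $R$ avoids $X$, the triple $(Q_1,Q_2,R)$ is a fork.
By Lemma~\ref{lem:negative}, its root is reachable from a negative cycle in $G(g)$, which is a subgraph of $G-R$.

(ii) In view of (i) and Proposition~\ref{prop:necessary}, it suffices to show that a fork $K$ is live if its root $j$ is reachable from a cycle in $G-R$.
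If no inner vertex of $Q_1$ or $Q_2$ reaches $j$ in $G-R$, then the cycle and the path to $j$ lie in $G_K$ for every choice of signs, and we can make the cycle negative.
Otherwise, take a shortest path in $G-R$ from the set of inner vertices to $j$.
With an initial segment of $Q_1$ or $Q_2$, it forms a cycle of $G_K$ through $j$.
The edge of this cycle that enters $j$ is present in $G_K$ with both signs, so the cycle can be made negative.
\end{proof}

\begin{lemma}\label{lem:paths}
In the situation of Lemma~\ref{lem:failure}, $G$ has two paths of opposite signs from some $j\in X$ to $k$, not both single edges, whose sets of inner vertices are disjoint and contained in $U\cap X$.
\end{lemma}
\begin{proof}
For each $\ell\in m$, choose a state $y^\ell\in\sigma(T')$ that satisfies $\ell$.
We grow a forest whose nodes are distinct literals on $X$ and whose roots are the elements of $m$, in such a way that $y^\ell$ satisfies all nodes of the tree of $\ell$.

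Take an unprocessed node $(u,a)$ with $u\in U$, say in the tree of $\ell$.
Since $y^\ell$ is a representative state, it satisfies a prime implicant of $(u,a)$ for $g$.
Add the literals of this implicant one at a time as children of $(u,a)$, skipping those already in the forest.
Stop as soon as the forest contains two opposite literals.

Suppose that this never happens.
The final forest then defines a subspace $Y'$ of $Y$, and contains an implicant of each of its literals on $U$.
By Lemma~\ref{lem:rep}, $\sigma(x)\in Y'$ for any $x\in Y'_W\subseteq T'$.
So $\sigma(x)$ satisfies $m$, a contradiction.

Thus we stop with two nodes $(j,0)$ and $(j,1)$, and no other component occurs twice in the forest.
These nodes are in different trees, since each tree is satisfied by one state.
They are not both roots, since $m$ is consistent.
Follow the forest from $(j,c)$ to the root of its tree, and then take the edge to $k$ given by Lemma~\ref{lem:failure}(ii).
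By (I2), this yields a path of $G$ of sign $(-1)^{c+e}$, with inner vertices in $U\cap X$.
The paths for $c=0$ and $c=1$ are as required.
\end{proof}

\section{Phenotype control and reduction}\label{sec:control}

We use the setting of \citet{tonello2024}.
Given a subspace $S$, the network $C(f,S)$ is obtained by replacing $f_v$ with the constant $S_v$ for each $v$ fixed in $S$.
Given also a subspace $P$, the \emph{phenotype}, $S$ is an \emph{MTS-control strategy} for $(f,P)$ if $P$ contains every minimal trap space of $C(f,S)$.
Their transfer theorem for mediators extends to all safe sets by the same argument, and fails in the presence of a live fork.

\begin{theorem}\label{thm:control}
Let $U$ be acyclic in $G$.
If $U$ is safe, the following hold for all $f\in\F(G)$, all phenotypes $P$ and all subspaces $S$ that leave $U$ free.
\begin{itemize}
\item[(i)] If $S$ is an MTS-control strategy for $(f,P)$, then $S_W$ is one for $(\rd{f},P_W)$.
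\item[(ii)] If $P$ leaves $U$ free and $S_W$ is an MTS-control strategy for $(\rd{f},P_W)$, then $S$ is one for $(f,P)$.
\end{itemize}
If $(G,U)$ has a live fork, then (ii) fails for some $f$, $P$ and $S$.
Hence, when $U$ is independent or $G$ is unsigned, (ii) holds for all such $f$, $P$ and $S$ if and only if no fork is live.
\end{theorem}
\begin{proof}
The network $C(f,S)$ belongs to $\F(G)$.
It has the same representative states as $f$, so $\rd{C(f,S)}=C(\rd{f},S_W)$.
By Proposition~\ref{prop:basic}(iii), the minimal trap spaces of $C(\rd{f},S_W)$ are the projections of those of $C(f,S)$.
Now $T\subseteq P$ implies $T_W\subseteq P_W$, and the converse holds if $P$ leaves $U$ free.
This proves (i) and (ii).

Given a live fork, take $f$ and $i$ from Proposition~\ref{prop:necessary}.
Let $S=\B^V$, and let $P$ fix only $i$, to the constant value of $\rd{f}_i$.
Then (ii) fails.
The last claim follows from Theorems~\ref{thm:main} and~\ref{thm:acyclic}.
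\end{proof}

\section{Counterexamples, elimination of acyclic sets in signed graphs}\label{sec:counter}

\subsection{An unsafe set without live forks}

Theorem~\ref{thm:main} becomes false if ``independent'' is replaced with ``acyclic''.

\begin{example}\label{ex:three}
Take $U=\{5,6,7\}$ and $G=G(f)$, where
\[
f=(\bar x_6,\ \bar x_5,\ x_7,\ x_1x_2\bar x_7,\ x_1\vee\bar x_3,\ x_2\vee\bar x_3,\ x_5x_6),
\qquad
\rd{f}=(\bar x_2x_3,\ \bar x_1x_3,\ x_1x_2\vee\bar x_3,\ 0).
\]
No trap space of $\rd{f}$ fixes $x_3=0$.
Fixing $x_3=1$ requires fixing $x_1=x_2=1$, which is impossible.
So $x_3$ is free, and neither $x_1$ nor $x_2$ can be fixed to $1$.
It follows that neither can be fixed to $0$.
The only minimal trap space of $\rd{f}$ is thus ${\star}{\star}{\star}0$.
By Proposition~\ref{prop:basic}(i), components $1,2,3$ are free in every trap space of $f$, and then so are $5,6,7$ and $4$.
Hence $U$ is not safe.

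The two paths from $3$ to $7$ through $U$ have the same sign, and there are exactly two forks.
One is formed by $1\to5\to7\dashv4$ and $1\to4$.
The other is its image under the symmetry that exchanges $1$ with $2$ and $5$ with $6$.
For the first fork, $G_K$ is obtained by deleting component $4$ and the edges $3\dashv5$ and $6\to7$.
Its only cycles are
\[
1\to5\dashv2\to6\dashv1\qquad\text{and}\qquad1\to5\to7\to3\dashv6\dashv1.
\]
Both are positive, so neither fork is live.
\end{example}

\subsection{Hardness of recognising safe sets}

Unless $\mathrm{P}=\mathrm{NP}$, no other polynomial-time criterion covers all acyclic sets in signed graphs.
The proof encodes a truth assignment as a choice of parallel paths, a standard device from disjoint paths problems \citep{even1976}.

\begin{theorem}\label{thm:hard}
Deciding whether an acyclic set $U$ is safe in a signed graph $G$ is coNP-hard, even if $G$ has only two negative edges.
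\end{theorem}
\begin{proof}
Take a formula in conjunctive normal form with clauses $1,\dots,M$, where $M\geq1$, and variables $y_1,\dots,y_N$, all of which occur in it.
Set $W=\{c_0,\dots,c_M,i\}$.
The set $U$ consists of $z_0,\dots,z_N$, and of a vertex $b_{s,a,t}$ whenever $y_s=1-a$ satisfies clause $t$.
The positive edges are as follows:
\begin{itemize}
\item for each $s$ and each $a\in\B$, a path $B_{s,a}$ from $z_{s-1}$ to $z_s$ through the vertices $b_{s,a,t}$, in order of decreasing $t$;
\item the edges $c_{t-1}\to b_{s,a,t}\to c_t$, for each vertex $b_{s,a,t}$;
\item the edges $c_M\to z_0$ and $z_N\to i$.
\end{itemize}
The negative edges are $c_0\dashv c_0$ and $c_M\dashv i$.
The set $U$ is acyclic.
We show that it is safe if and only if the formula is unsatisfiable.

For $\alpha\in\B^N$, let $I_\alpha$ be the set of vertices of the paths $B_{s,\alpha_s}$, $1\leq s\leq N$.
We claim that $c_M$ is reachable from $c_0$ in $G-I_\alpha$ if and only if $\alpha$ satisfies the formula.
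Give $c_t$ and $b_{s,a,t}$ level $t$.
In $G-I_\alpha-i$, the only edges that raise the level are the edges $c_{t-1}\to b_{s,1-\alpha_s,t}$.
They raise it by one and can be followed by an edge to $c_t$.
Such an edge exists exactly when $\alpha$ satisfies clause $t$, which proves the claim.

If $\alpha$ satisfies the formula, the path from $c_M$ to $i$ through $I_\alpha$ and the edge $c_M\dashv i$ form a live fork.
By Proposition~\ref{prop:necessary}, $U$ is not safe.

Suppose now that the formula is unsatisfiable and that preservation fails for some $f\in\F(G)$.
Take $T',X,g,k,m$ as in Lemma~\ref{lem:failure}.
One of the paths of Lemma~\ref{lem:paths} is negative, so it contains the edge $c_M\dashv i$, and $k=i$.
Since $|m|\geq2$, we have $m=\{(c_M,d),(z_N,1-d)\}$ for some $d\in\B$.
Let $x\in T'$ have $x_{c_M}=d$ and all other free components equal to $1-d$, and set
\[
E=\{u\in U\cap X\mid\sigma(x)_u=d\}.
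\]
The state $\sigma(x)$ does not satisfy $m$, so $z_N\in E$.

For $v\in X\setminus\{c_0\}$, the function $g_v$ is not constant and all edges entering $v$ are positive.
So $(v,d)$ has prime implicants, and each is a nonempty set of literals with value $d$.
For $u\in E$, one of the prime implicants of $(u,d)$ is satisfied by $\sigma(x)$, and its components therefore lie in $E\cup\{c_M\}$.
Going backwards from $z_N$ through these implicants, we stay in $E$ until we reach $c_M$.
Hence $I_\alpha\subseteq E$ for some $\alpha$.

Let $A$ be the set of components from which $c_M$ is reachable in $G(g)-E$.
It contains $c_M$ and, by the claim, does not contain $c_0$.
All regulators in $G(g)$ of components of $A$ belong to $A\cup E$.
By (I1), the set $\{(v,d)\mid v\in A\cup E\}$ defines a trap space of $g$.
This contradicts the fact that $g$ is trap-free.
\end{proof}

\section{Conclusion}

Live forks are the only structural obstruction to the preservation of minimal trap spaces in two settings: the elimination of an independent set in a signed graph, which includes the classical elimination of one component (Theorem~\ref{thm:main}), and the elimination of an acyclic set in an unsigned graph (Theorem~\ref{thm:acyclic}).
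In both settings, they also determine whether MTS-control strategies always transfer back from the reduced network, for strategies and phenotypes that leave the eliminated components free (Theorem~\ref{thm:control}).

For acyclic sets in signed graphs we obtained a necessary condition, a sufficient condition and a hardness result, but no characterization, and the exact complexity remains open.
Our criteria concern all networks whose interaction graph is contained in $G$, so a live fork does not imply that preservation fails for one particular network.
It would be interesting to know what can be said when the interaction graph is required to equal $G$.

\end{document}
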